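# A Short Proof of the Gradient-Variation Interval Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Xie, Wang, Zhao and Zhou that their algorithm GAIR has interval regret adapting at once to the gradient variation, the small loss and the interval length. We give a short, self-contained proof for the same algorithm. It needs no case analysis of learning rates, no calibration of the restart threshold and no separate worst-case argument, and it removes a logarithmic factor from the small-loss bound. We then show that the guarantee can be reached with still less. A pool of fixed-step learners that are never restarted, combined through one truncated exponential potential, has regret $O(\sqrt{\min\{V_I,F_I\}\log F_T}+\log F_T)$ on every interval $I$. This improves on GAIR's bound with the same order of gradient queries and base learners, and uses neither a schedule nor a covering argument.

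## I. Introduction

This paper studies online convex optimization in changing environments. In round $t\in[T]$ a learner picks $x_t$ from a convex set $\mathcal X$ and suffers a convex loss $f_t(x_t)$. For an interval $I=[r,s]$, the *small loss* and the *interval regret* are

$$F_I=\min_{u\in\mathcal X}\sum_{t\in I}f_t(u),\qquad \mathrm{Reg}_I=\sum_{t\in I}f_t(x_t)-F_I,$$

and the *gradient variation* is

$$V_I=\sum_{t=r+1}^s\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2.$$

We write $F_T=F_{[1,T]}$ and $\log x=\ln(e+x)$.

The main theorem of Xie et al. [1, Theorem 1] states that, on every interval, GAIR satisfies

$$\mathrm{Reg}_I=O\Big(\min\Big\{\sqrt{\min\{V_I,F_I\}\log F_I\log F_{[1,s]}}+\log F_I\log F_{[1,s]},\ \sqrt{|I|\log T}\Big\}\Big).\tag{1}$$

The additive term appears in their proof and is suppressed by convention in their statement. They also treat $\log\log T$ as a constant. Their proof passes through seven lemmas, a theorem on the meta algorithm and five supporting lemmas, some of which also serve their more general results.

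We make two contributions, compared in Table I.

- **A short proof for GAIR.** Theorem 1 proves (1), in a sharper form, for the algorithm of [1]. It uses three elementary lemmas, one bound for a single base learner, and one counting argument.
- **A shorter route without a schedule.** Theorem 2 derives a stronger bound for a simpler algorithm directly from the same three lemmas. This algorithm uses neither loss values nor the smoothness constant, and its bound hides no $\log\log T$.

**Table I.** Leading terms of the bounds. Every row also has the $O(\sqrt{|I|\log T})$ guarantee, one gradient query per round and $O(\log F_T)$ active base learners.

| Work | Gradient variation | Small loss | Schedule |
|---|---|---|---|
| [6] | none | $\sqrt{F_I\log F_I\log F_T}$ | yes |
| [1] (GAIR) | $\sqrt{V_I\log F_I\log F_T}$ | $\sqrt{F_I\log F_I\log F_T}$ | yes |
| Theorem 1 (GAIR) | $\sqrt{V_I\log F_I\log F_T}$ | $\sqrt{F_I\log F_T}$ | yes |
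| Theorem 2 | $\sqrt{V_I\log F_T}$ | $\sqrt{F_I\log F_T}$ | no |

Section II reviews earlier work and Section III fixes the setting. Section IV treats GAIR, Section V removes the schedule, and Section VI concludes. Complete proofs are in the Appendices.

## II. Related Work

### A. Non-Stationary Online Learning

Interval guarantees are usually obtained by restarting base learners on a geometric schedule [2]–[4]. Zhang et al. [5] let the observed loss trigger the restarts, and Zhao et al. [6] refined this into the schedule used by GAIR. Our proof for GAIR keeps their dyadic covering. It also uses the geometric summation that [1], [6] apply to the worst-case bound.

Closest in architecture to Section V are [7], [8], which obtain worst-case interval bounds by combining fixed-step learners through a chain of discounted predictors.

### B. Problem-Dependent Regret Bound

Small-loss bounds for smooth losses go back to [9], and gradient-variation bounds via optimistic gradient descent to [10], [11]. The cancellation by negative Bregman divergences in Lemma 3 is due to Yan et al. [12] and was brought to interval regret in [1]. That variation analyses also yield small-loss bounds is likewise known [1], [12]. Yu and Zhao [13] recently gave another conversion, which modifies the gradients, and applied it to dynamic and universal regret. We know of no earlier proof of (1) other than that of [1].

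### C. Potential-Based Meta Algorithm

GAIR aggregates with Optimistic-Adapt-ML-Prod [14], a descendant of Prod [15] and Adapt-ML-Prod [16]. Lemma 2 is their one-step argument, written for a general potential in the manner of [17].

Section V borrows two more ideas. Truncating scores at zero comes from regret matching$^+$ [18] and its predictive version [19]. Tying each base learner to its own meta learning rate on a geometric grid comes from MetaGrad [20]. What we add is to use a potential that is unchanged by truncation and grows only with the squared error of the optimistic guess.

## III. Preliminaries

### A. Assumptions

**Assumption 1 (bounded domain).** $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$.

**Assumption 2 (bounded gradient).** $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 3 (bounded function value).** $f_t\le GD$ on $\mathcal X$.

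**Assumption 4 (smoothness and non-negativity).** Each $f_t$ is non-negative and $L$-smooth, in the sense that for $x,u\in\mathcal X$,

$$\|\nabla f_t(x)-\nabla f_t(u)\|^2\le 2L\,\mathcal D_{f_t}(u,x),\qquad\|\nabla f_t(x)\|^2\le 2Lf_t(x),\tag{2}$$

where $\mathcal D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$.

**Remark 1.** This is the form in which [1] uses the assumption (its Proposition 1 and Lemma 11). Both inequalities are standard for convex, non-negative, $L$-smooth functions on $\mathbb R^d$.

Non-negativity on $\mathcal X$ alone would not suffice for any algorithm. Take the simplex in $\mathbb R^n$ and $T=n^2$, and let each loss be a coordinate of $x$. Let $U$ be the set of coordinates not yet used. The adversary uses the heaviest coordinate of $x_t$ in $U$ if $U$ carries mass at least $1/2$, and the heaviest outside $U$ otherwise. Once $|U|=1$, it plays zero losses. Then $F_T=0$, but the learner loses at least $\min\{n/2,\sum_{k=2}^n\frac1{2k}\}=\Omega(\log T)$.

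We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to factors depending on $G,D,L$. For GAIR only, these factors may also depend polynomially on the quantity $\Gamma_T=O(\log\log T)$ defined below, as in [1]. Put $g_t=\nabla f_t(x_t)$, $g_0=0$, and

$$q_t=\frac{\|g_t-g_{t-1}\|^2}{4G^2}\in[0,1],\qquad Q_I=\sum_{t\in I}q_t,\qquad \mathrm{Lin}_I=\max_{u\in\mathcal X}\sum_{t\in I}\langle g_t,x_t-u\rangle.$$

By convexity, $\mathrm{Reg}_I\le\mathrm{Lin}_I\le GD|I|$.

### B. Basic Idea: Two Layers and One Potential

Both algorithms follow one template. Base learner $i$ starts anywhere in $\mathcal X$ and runs optimistic gradient descent:

$$x_{t,i}=\Pi_{\mathcal X}[y_{t,i}-\eta_{t,i}g_{t-1}],\qquad y_{t+1,i}=\Pi_{\mathcal X}[y_{t,i}-\eta_{t,i}g_t].\tag{3}$$

It has a score $z_{t,i}$, equal to $0$ at birth, and a rate $0<\epsilon_{t,i}\le 1/(4GD)$. Define

$$r_{t,i}=\langle g_t,x_t-x_{t,i}\rangle,\qquad m_{t,i}=\langle g_{t-1},x_t-x_{t,i}\rangle,\qquad\delta_{t,i}=\epsilon_{t,i}(r_{t,i}-m_{t,i}).$$

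Then $(r_{t,i}-m_{t,i})^2\le(2GD)^2q_t$ and $|\delta_{t,i}|\le1/2$.

The meta learner uses a convex, non-decreasing $C^1$ potential $\Phi$. It plays a point $x_t$ in the convex hull of the active learners' decisions that satisfies

$$\sum_{i\text{ active}}\epsilon_{t,i}\,\Phi'(z_{t,i}+\epsilon_{t,i}m_{t,i})\,(x_t-x_{t,i})=0.\tag{4}$$

After seeing $g_t$, it forms the provisional scores

$$\hat z_{t,i}=z_{t,i}+\epsilon_{t,i}r_{t,i}-\delta_{t,i}^2.\tag{5}$$

As in [1], [14], (4) reduces to a scalar equation, which we take to be solved exactly. Let $c_i=\langle g_{t-1},x_{t,i}\rangle$ and $\theta_i(\alpha)=\epsilon_{t,i}\Phi'(z_{t,i}+\epsilon_{t,i}(\alpha-c_i))\ge0$. By the intermediate value theorem, $\sum_i\theta_i(\alpha)(\alpha-c_i)$ has a root $\alpha\in[\min_i c_i,\max_i c_i]$. The $\theta(\alpha)$-weighted average $x_t$ of the $x_{t,i}$ has $\langle g_{t-1},x_t\rangle=\alpha$, so it solves (4). If all weights vanish, any point of the hull with $\langle g_{t-1},x_t\rangle=\alpha$ does.

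## IV. Our Approach: A Short Analysis of GAIR

### A. Basic Components

Let $\ell_i=\ln(2i+1)>1$ and $\Gamma_t=\ln\big(1+\frac1e(1+\frac12\ln(1+t))\big)$.

*Schedule.* The rounds are cut into consecutive *blocks* $1,2,\dots$. Block $i$ ends at the first round $t$ in which the loss the algorithm has accumulated within the block exceeds

$$\mathcal G(t,i)=56LD^2\big(\beta+\tfrac52\big)^2+2D\beta+5D+9GD(\ell_i+\Gamma_t),\qquad\beta=\frac{3\ell_i+\Gamma_t}{\sqrt{\ell_i}}.$$

Let $d_i$ be the largest power of two dividing $i$. Learner $i$ is born in the first round $b_i$ of block $i$ (the $i$-th marker of [1]). Its *lifetime* consists of blocks $i,\dots,i+d_i-1$.

*Base algorithm.* Learner $i$ runs (3) with $\eta_{t,i}=2D/\sqrt{1+4G^2Q_{[b_i,t-1]}}$.

*Meta algorithm.* Take $\Phi=\exp$ and

$$\epsilon_{t,i}=\min\Bigg\{\frac1{4GD},\sqrt{\frac{2\ell_i}{(2GD)^2+\sum_{\tau=b_i}^{t-1}(r_{\tau,i}-m_{\tau,i})^2}}\Bigg\},\qquad z_{t+1,i}=\frac{\epsilon_{t+1,i}}{\epsilon_{t,i}}\,\hat z_{t,i}.$$

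### B. Overall Guarantee

These components are GAIR, with weights $w_{t,i}=e^{z_{t,i}}$. The sums in $\eta_{t,i}$ and $\epsilon_{t,i}$ stop at $t-1$, as in the proofs of [1]. Its theorem prints the upper limit $t$, but that term is not available when $x_t$ is chosen.

**Theorem 1.** *Under Assumptions 1–4, GAIR satisfies, on every $I=[r,s]\subseteq[T]$,*

$$\mathrm{Reg}_I\lesssim\sqrt{V_I\log F_I\log F_{[1,s]}}+\log F_I\log F_{[1,s]},\tag{6}$$

$$\mathrm{Reg}_I\lesssim\sqrt{F_I\log F_{[1,s]}}+\log F_{[1,s]},\tag{7}$$

$$\mathrm{Reg}_I\lesssim\sqrt{|I|\log T}.\tag{8}$$

*In particular, (1) holds. In round $s$, $O(\log F_{[1,s]})$ learners are active.*

**Remark 2.** The proof uses only that $\mathcal G(t,i)\asymp\ell_i$. The threshold $GD\ell_i$ therefore works equally well, and GAIR need not know $L$.

### C. Key Analysis

We retain the split into base and meta regret, the Bregman cancellation and the dyadic covering. Three observations replace the remaining work of [1]. The proof is in Appendix A.

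*The cost of changing the rates telescopes.* The analysis in [1] charges each change by $\epsilon_{t,i}/\epsilon_{t+1,i}-1$, and its Lemma 3 sums these charges through four cases and two integral comparisons. We charge $\ln(\epsilon_{t,i}/\epsilon_{t+1,i})$ instead, so only the first and last rates matter.

*Lifetimes are easier to count than blocks.* Lemma 6 of [1] shows that each single block forces loss on the comparator. This requires the threshold to dominate the regret bound, so explicit constants must be carried through every preceding step. Over a whole lifetime, however, the algorithm loses about $d_i\ell_i$ and pays the overhead $\ell_i$ only once. This bounds $d_i$ by the comparator's loss, whatever the constants are.

*The worst-case bound is a corollary.* The small-loss bound in (1) is too weak by a factor $\sqrt{\log F_I}$ to imply (8). Hence [1] runs a second covering argument and then discusses regimes of $|I|$. The sharper bound (7) gives (8) immediately, for all interval lengths.

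## V. Towards Interval Regret without a Schedule

### A. A Truncated Potential

With a fixed step size, (3) has a regret bound on every interval, so the base learners need no restarts. Only the scores do, because a score that has become very negative can conceal large regret on a later interval. We therefore truncate scores at zero and use

$$\phi(z)=\begin{cases}e^z-1-z,&z\ge0,\\0,&z<0.\end{cases}$$

Neither truncating a score nor adding a learner changes the total potential. We will see that it grows by at most $q_t/3$ in round $t$, which keeps every score logarithmic in $Q_{[1,t]}$.

### B. Schedule-Free Gradient-Variation Interval Regret

**Algorithm 1** (inputs $G$ and $D$). Run (3)–(5) with $\Phi=\phi$ and the following rules.

1. Learner $k=1,2,\dots$ is born in the first round $t$ with $1+Q_{[1,t-1]}\ge4^{k-1}$, and stays active forever.
2. Its parameters are fixed: $\eta_k=2^{-k}D/(2G)$ and $\epsilon_k=2^{-k}/(2GD)$.
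3. Its score is updated by $z_{t+1,k}=\max\{\hat z_{t,k},0\}$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, on every $I=[r,s]\subseteq[T]$,*

$$\mathrm{Lin}_I\le21GD\big(\sqrt{\lambda Q_I}+\lambda\big),\qquad\lambda=\ln(3+Q_{[1,s]}).\tag{9}$$

*If Assumption 4 also holds, then $O(\log F_{[1,s]})$ learners are active in round $s$, and*

$$\mathrm{Reg}_I\lesssim\min\Big\{\sqrt{\min\{V_I,F_I\}\log F_{[1,s]}}+\log F_{[1,s]},\ \sqrt{|I|\log T}\Big\}.$$

The proof is in Appendix B and does not use Theorem 1.

**Remark 3.** Remark 1 of [1] asks for a variation bound whose logarithms involve $V$ rather than $F$. For linear losses, $Q_I\le1+V_I/(4G^2)$, so (9) gives one: $\mathrm{Reg}_I\lesssim\sqrt{V_I\log V_{[1,s]}}+\log V_{[1,s]}$.

## VI. Conclusions

GAIR's guarantee follows from a telescoping potential and a count over lifetimes, with no tuning of the threshold. Truncating the potential removes the schedule altogether and improves the bound. We leave open whether the bound of Remark 3 extends to all smooth losses with one gradient query per round.

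## Appendix A. Proof of Section IV

### A. Key Lemmas

Lemmas 1–3 apply to both algorithms.

**Lemma 1 (base step).** *If learner $i$ is active on $J=[a,b]$ with non-increasing step sizes, then for all $u\in\mathcal X$,*

$$\sum_{t\in J}\langle g_t,x_{t,i}-u\rangle\le\frac{D^2}{2\eta_{b,i}}+2G^2\sum_{t\in J}\eta_{t,i}q_t.$$

*Proof.* Write $x,y,y',\eta$ for $x_{t,i},y_{t,i},y_{t+1,i},\eta_{t,i}$. The optimality conditions of the two projections, and then AM–GM, give

$$\begin{aligned}2\eta\langle g_t,y'-u\rangle&\le\|y-u\|^2-\|y'-u\|^2-\|y-y'\|^2,\\2\eta\langle g_{t-1},x-y'\rangle&\le\|y-y'\|^2-\|x-y'\|^2,\\2\eta\langle g_t-g_{t-1},x-y'\rangle&\le4G^2\eta^2q_t+\|x-y'\|^2.\end{aligned}$$

Add these, divide by $2\eta$ and sum over $t$. By summation by parts, the distance terms contribute at most $D^2/(2\eta_{b,i})$. ∎

**Lemma 2 (meta step).** *Suppose that for some $\kappa\ge0$,*

$$\Phi(y+\delta-\delta^2)\le\Phi(y)+\Phi'(y)\delta+\kappa\delta^2\qquad(y\in\mathbb R,\ |\delta|\le\tfrac12).\tag{10}$$

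*Then $\sum_i\Phi(\hat z_{t,i})\le\sum_i\Phi(z_{t,i})+\kappa\sum_i\delta_{t,i}^2$, where the sums run over the active learners.*

*Proof.* Drop the indices and put $y=z+\epsilon m$, so that $\hat z=y+\delta-\delta^2$. Convexity gives $\Phi(y)\le\Phi(z)+\Phi'(y)\epsilon m$. With (10), this yields $\Phi(\hat z)\le\Phi(z)+\epsilon\Phi'(y)r+\kappa\delta^2$. The middle terms sum to zero by (4). ∎

For $\Phi=\exp$, (10) holds with $\kappa=0$, by the elementary inequality $e^{\delta-\delta^2}\le1+\delta$ for $\delta\ge-1/2$ [15, Lemma 1].

**Lemma 3 (conversion).** *Under Assumptions 2 and 4, if $\mathrm{Lin}_I\lesssim\sqrt{\lambda Q_I}+\lambda$ for some $\lambda\ge1$, then $\mathrm{Reg}_I\lesssim\sqrt{\lambda\min\{V_I,F_I\}}+\lambda$.*

*Proof.* Let $I=[r,s]$ and let $u$ attain $F_I$. Put

$$h_t=\nabla f_t(u),\qquad H=\sum_{t=r+1}^s\|h_t-h_{t-1}\|^2,\qquad B=\sum_{t\in I}\mathcal D_{f_t}(u,x_t).$$

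Then $H\le V_I$, and (2) gives $H\le4\sum_{t\in I}\|h_t\|^2\le8LF_I$. For $t>r$, write

$$g_t-g_{t-1}=(g_t-h_t)+(h_t-h_{t-1})+(h_{t-1}-g_{t-1}).$$

With (2) and $q_r\le1$, this gives $4G^2Q_I\le4G^2+3H+12LB$. Hence, for some $C\lesssim1$,

$$\mathrm{Reg}_I\le\mathrm{Lin}_I-B\le C\big(\sqrt{\lambda H}+\lambda\big)+C\sqrt{\lambda B}-B.$$

Finally, $C\sqrt{\lambda B}-B\le C^2\lambda/4$. ∎

**Lemma 4 (one learner of GAIR).** *Under the assumptions of Theorem 1, if $J=[b_i,t]$ lies in the lifetime of learner $i$, then $\mathrm{Reg}_J\lesssim\sqrt{\ell_i\min\{V_J,F_J\}}+\ell_i$.*

*Proof.* For any real $z$, the function $c\mapsto e^{cz}+\frac1e\ln c$ is non-decreasing on $c>0$, because its derivative is $(cze^{cz}+\frac1e)/c\ge0$. Comparing $c=\epsilon_{\tau+1,j}/\epsilon_{\tau,j}\le1$ with $c=1$ gives

$$e^{z_{\tau+1,j}}+\tfrac1e\ln\epsilon_{\tau+1,j}\le e^{\hat z_{\tau,j}}+\tfrac1e\ln\epsilon_{\tau,j}.$$

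Freeze the score and rate of each learner when it retires. Consider the sum of $e^{z_{\tau,j}}-\frac1e\ln(\epsilon_{b_j,j}/\epsilon_{\tau,j})$ over all learners $j$ born so far. Each birth adds $1$ to it. By the last display and Lemma 2, no update increases it.

Fewer than $i+d_i\le2i$ learners are born by round $t$, and each has $\epsilon_{b_j,j}/\epsilon_{t+1,j}\le\sqrt{1+t}$. Thus $e^{z_{t+1,i}}\le2i\big(1+\frac1{2e}\ln(1+t)\big)$, and so $z_{t+1,i}\le\ell_i+\Gamma_t\lesssim\ell_i$.

For numbers $a_1,\dots,a_n\in[0,1]$ with partial sums $S_\tau$, we have the standard bound

$$\sum_{\tau=1}^n\frac{a_\tau}{\sqrt{1+S_{\tau-1}}}\le\sum_{\tau=1}^n2\big(\sqrt{S_\tau}-\sqrt{S_{\tau-1}}\big)=2\sqrt{S_n}.\tag{11}$$

Unroll the score update and apply (11) to $a_\tau=(r_{\tau,i}-m_{\tau,i})^2/(2GD)^2\le q_\tau$. This bounds the meta regret:

$$\sum_{\tau\in J}r_{\tau,i}=\frac{z_{t+1,i}}{\epsilon_{t+1,i}}+\sum_{\tau\in J}\epsilon_{\tau,i}(r_{\tau,i}-m_{\tau,i})^2\lesssim\ell_i\Big(1+\sqrt{Q_J/\ell_i}\Big)+\sqrt{\ell_iQ_J}.$$

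By Lemma 1 and (11) with $a_\tau=q_\tau$, the base regret is $\lesssim1+\sqrt{Q_J}$. Adding the two gives $\mathrm{Lin}_J\lesssim\sqrt{\ell_iQ_J}+\ell_i$, and Lemma 3 applies. ∎

### B. Proof of Theorem 1

*Completed lifetimes.* We have $\mathcal G(t,j)\asymp\ell_j$, and one round costs at most $GD$. So the algorithm's loss on block $j$ is always $\lesssim\ell_j$, and it is $\gtrsim\ell_j$ if the block is completed.

Let $J$ be the completed lifetime of a learner $i$. Its $d_i$ blocks have indices in $[i,2i)$, so its total loss is $F_J+\mathrm{Reg}_J\asymp d_i\ell_i$. It follows that

$$d_i\ell_i\lesssim F_J+\ell_i,\qquad\mathrm{Reg}_J\lesssim\ell_i\sqrt{d_i}.\tag{12}$$

The first inequality holds because Lemma 4 gives $\mathrm{Reg}_J\lesssim F_J+\ell_i$. The second is trivial if $\mathrm{Reg}_J\le0$. Otherwise $F_J\lesssim d_i\ell_i$, and it follows from Lemma 4. Note that (12) implies $d_i\lesssim1+F_J$.

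*Number of blocks.* Let round $s$ lie in block $N$, and put $\ell=\ell_N$. If $N\ge2$, take the power of two $i$ with $2i\le N<4i$. Then $d_i=i$, and the lifetime of learner $i$ is completed before round $s$. By (12) and non-negativity of the losses, $N\lesssim1+F_{[1,s]}$. Hence $\ell\lesssim\log F_{[1,s]}$.

Learners with equal $d_i$ have disjoint lifetimes. So at most $1+\log_2N\lesssim\log F_{[1,s]}$ learners are active in round $s$.

*Covering.* Let $J_0$ be the part of $I$ in the block containing $r$. Then $\mathrm{Reg}_{J_0}\lesssim\ell$, by the bound on the loss of a block. Let $i_1$ be the index of the next block, and set $i_{j+1}=i_j+d_{i_j}$. Since $2d_{i_j}$ divides $i_{j+1}$, we have $d_{i_{j+1}}\ge2d_{i_j}$.

Let $v\ge0$ be the number of indices $j$ with $i_j\le N$. For $1\le j\le v$, let $J_j$ be the part of $I$ in the lifetime of learner $i_j$. It is an initial segment of that lifetime, and it is the completed lifetime if $j<v$. The sets $J_0,\dots,J_v$ partition $I$, so

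$$\sum_jF_{J_j}\le F_I,\qquad\sum_jV_{J_j}\le V_I,\qquad\mathrm{Reg}_I\le\sum_j\mathrm{Reg}_{J_j}.$$

*Gradient-variation bound.* If $v\ge2$, then (12) gives $2^{v-2}\le d_{i_{v-1}}\lesssim1+F_I$. So in all cases $v+1\lesssim\log F_I$. Lemma 4 and Cauchy–Schwarz give $\mathrm{Reg}_I\lesssim\sqrt{v\ell V_I}+(v+1)\ell$, which proves (6).

*Small-loss bound.* The pieces $J_0$ and $J_v$ contribute $\lesssim\sqrt{\ell F_I}+\ell$, by the bound on $J_0$ and Lemma 4. If $v\ge2$, put $i=i_{v-1}$. Both parts of (12) and the doubling of $d_{i_j}$ give

$$\sum_{j=1}^{v-1}\mathrm{Reg}_{J_j}\lesssim\ell_i\sum_{j=1}^{v-1}\sqrt{d_{i_j}}\lesssim\sqrt{\ell_i\cdot d_i\ell_i}\lesssim\sqrt{\ell(F_I+\ell)}.$$

This proves (7).

*Worst-case bound.* If $|I|\ge\log T$, then (8) follows from (7), since $F_I\le GD|I|$ and $F_{[1,s]}\le GDT$. Otherwise, $\mathrm{Reg}_I\le GD|I|\le GD\sqrt{|I|\log T}$. ∎

## Appendix B. Proof of Section V

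### A. Key Lemma

**Lemma 5.** *The potential $\phi$ satisfies (10) with $\kappa=1$.*

*Proof.* For all real $z$, $\phi(z)\le e^z-1-z$. So for $y\ge0$,

$$\phi(y+\delta-\delta^2)\le e^y(1+\delta)-1-y-\delta+\delta^2=\phi(y)+\phi'(y)\delta+\delta^2.$$

For $y<0$, we have $\phi(y)=\phi'(y)=0$. Monotonicity and the case $y=0$ give $\phi(y+\delta-\delta^2)\le\phi(\delta-\delta^2)\le\delta^2$. ∎

### B. Proof of Theorem 2

*Scores.* We have $\sum_k\delta_{t,k}^2\le\sum_{k\ge1}4^{-k}q_t=q_t/3$. Births and truncations leave the total potential unchanged, so Lemmas 2 and 5 give $\sum_k\phi(z_{t+1,k})\le Q_{[1,t]}/3$. Since $\phi\ge0$ and $\phi(z)\ge e^z/2-1$, all scores up to and including $z_{s+1,k}$ lie in $[0,\lambda]$.

*Linearized regret.* Suppose learner $k$ is active throughout an interval $J\subseteq[1,s]$. Summing $\epsilon_kr_{t,k}-\delta_{t,k}^2\le z_{t+1,k}-z_{t,k}$ over $J$ gives

$$\sum_{t\in J}r_{t,k}\le2GD\big(2^k\lambda+2^{-k}Q_J\big).$$

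Lemma 1 bounds the base regret by $GD(2^k+2^{-k}Q_J)$. As $\lambda\ge1$,

$$\mathrm{Lin}_J\le3GD\big(2^k\lambda+2^{-k}Q_J\big).\tag{13}$$

We claim that for every $k\ge1$ and every interval $J\subseteq[1,s]$, whether or not learner $k$ is active,

$$\mathrm{Lin}_J\le3GD\big(3\cdot2^k\lambda+2^{-k}Q_J\big).\tag{14}$$

Learner $1$ is always active, so (13) covers $k=1$. For $k>1$, let $J'$ be the part of $J$ on which learner $k$ is not yet born. The birth rule and $q_t\le1$ give $Q_{J'}\le4^{k-1}$. By (14) for $k-1$,

$$\mathrm{Lin}_{J'}\le3GD\big(3\cdot2^{k-1}\lambda+2^{k-1}\big)\le3GD\cdot2\cdot2^k\lambda.$$

Adding (13) for $J\setminus J'$ completes the induction.

Now take $J=I$ and the least $k\ge1$ with $2^k\ge\sqrt{Q_I/\lambda}$. Then $2^k\le2+2\sqrt{Q_I/\lambda}$, and (14) gives (9).

*The three bounds.* Put $Q=Q_{[1,s]}$. By (2), and by (9) applied to $[1,s]$,

$$Q\le\frac1{G^2}\sum_{t\le s}\|g_t\|^2\le\frac{2L}{G^2}\sum_{t\le s}f_t(x_t)\lesssim F_{[1,s]}+\sqrt{Q\ln(3+Q)}+\ln(3+Q).$$

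The last two terms are $o(Q)$ as $Q\to\infty$, so $Q\lesssim1+F_{[1,s]}$. Therefore $\lambda\lesssim\log F_{[1,s]}$, and the number of learners is at most $1+\log_4(1+Q)\lesssim\log F_{[1,s]}$.

Lemma 3 turns (9) into the gradient-variation and small-loss bounds. For the worst case, use (9) with $Q_I\le|I|$ and $\lambda\lesssim\log T$ when $|I|\ge\log T$, and use $\mathrm{Reg}_I\le GD|I|$ otherwise. ∎
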